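\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\sll}{\mathfrak{sl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\title{Approximate controllability and rigidity for ensembles of classical and quantum harmonic oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
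We consider the oscillators $\ddot x+(\lambda+u(t))x=0$, where $\lambda$ ranges over a compact set $\Sigma\subset\R$ and the unconstrained real control $u$ is common to all of them. We determine, by an explicit covering condition, the sets $\Sigma$ for which the propagators are approximately controllable on $SL_2(\R)$, uniformly in $\lambda$. If the condition holds, the control time can be taken arbitrarily small. If it fails, every approximately reachable element extends to an entire function of $\lambda$. The condition holds for $\{0\}\cup\{1/n!\}$ and for some sets of Hausdorff dimension one, and it fails for $\{0\}\cup\{2^{-n}\}$. For the associated Schr\"odinger and Liouville equations, it also governs uniform approximate reachability within the $SL_2(\R)$-orbit of a common nonzero initial state, unless that state is fixed by a circle subgroup. For such states the exact condition is that $\Sigma$ has Lebesgue measure zero.
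\end{abstract}

\section{Introduction}
\subsection{The model}
Throughout, $\Sigma\subset\R$ is a compact set with at least two points, $\widehat\Sigma$ is its convex hull, $|\Sigma|$ is its Lebesgue measure, and $SL_2=SL_2(\R)$. Put
$$a=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad c=[b,a],\qquad J=a-b.$$
We study the left-invariant system
\begin{equation}\label{eq:system}
\partial_tq(t,\lambda)=q(t,\lambda)\big(a-(\lambda+u(t))b\big),\qquad q(0,\lambda)=I,\qquad\lambda\in\Sigma,
\end{equation}
on the group $G=C(\Sigma,SL_2)$, whose Lie algebra is $\mathfrak g=C(\Sigma,\sll_2)$. Both carry the topology of $\|\cdot\|_\Sigma$, the supremum over $\Sigma$ of the operator norm. The control $u$ is piecewise constant, takes arbitrary real values, and does not depend on $\lambda$. Each row $(x,p)$ of $q$ solves $\dot x=p$, $\dot p=-(\lambda+u)x$. Thus \eqref{eq:system} describes oscillators of different stiffness placed in one modulated trap.

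\begin{defi}
Let $\A\subset G$ be the set of all $q(T,\cdot)$, as $T\ge0$ and $u$ vary.
\begin{itemize}
\item An element $g\in G$ is \textbf{approximately reachable} if $g\in\overline\A$.
\item It is \textbf{small-time approximately reachable} if for every $\e>0$ there are $T\le\e$ and $u$ with $\|q(T,\cdot)-g\|_\Sigma<\e$. These elements form a closed semigroup $\cS$.
\end{itemize}
\end{defi}
\noindent We call \eqref{eq:system} \emph{approximately controllable} if $\overline\A=G$, and \emph{small-time approximately controllable} if $\cS=G$.

\subsection{Good Lie brackets}
We borrow the following term from Agrachev, Kazandjian and Pozzoli \cite{AKP}, who adapted it from \cite{Agrachev}.
\begin{defi}
An element $X\in\mathfrak g$ is a \emph{good Lie bracket} if $e^{tX}\in\cS$ for all $t\in\R$.
\end{defi}
By the Lie--Trotter and commutator formulas, the good Lie brackets form a closed Lie subalgebra of $\mathfrak g$. For a single oscillator, it is shown in \cite{AKP} that the drift is a good Lie bracket and that the system is small-time controllable. We ask for which sets $\Sigma$ this remains true when all the oscillators must be steered at once.

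The usual tests do not answer this question. For every $\Sigma$, the drift $f_0=a-\lambda b$ and the control direction $b$ generate the dense subalgebra $\sll_2\otimes\R[\lambda]$, because $[b,f_0]=c$ and $[c,f_0]=-2a-2\lambda b$. Density conditions of this kind give approximate steering results for driftless ensembles \cite{ABS}. The Bloch equations can be controlled over an interval of frequencies \cite{LK,BCR}, but there a pulse reverses the drift, whereas no element of $SL_2$ conjugates $b$ to $-b$. Beauchard and Pozzoli \cite{BP} recently proved small-time controllability under a rank condition, assuming in particular that certain quadratic brackets are good. Here the second of those brackets is $[c,[c,f_0]]=4f_0$, so that assumption is the very point to be decided. Recurrence arguments treat finitely many oscillators in large time \cite{GSKB}. Ensembles of oscillators with additive controls \cite{Li} lead to a linear problem.

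\subsection{A small-time controllability criterion on $C(\Sigma,SL_2)$}
\begin{defi}\label{def:clustered}
The set $\Sigma$ is \textbf{clustered} if for every $\e\in(0,1)$ there are real numbers $x_1<\dots<x_N$ and $\kappa>0$ such that, with
$$r_k=\kappa\prod_{j\ne k}|x_k-x_j|^{-1},$$
\begin{itemize}
\item the \emph{large intervals} $(x_k-r_k,x_k+r_k)$ are pairwise disjoint;
\item the \emph{small intervals} $[x_k-\e r_k,x_k+\e r_k]$ cover $\Sigma$, and at least two of them meet $\Sigma$.
\end{itemize}
\end{defi}
Finite sets are clustered: take their points as the $x_k$, and $\kappa$ small.

Let $\cP$ be the semigroup of matrix polynomials in $\lambda$ generated by the constant matrices of $SL_2$ and by $e^{-t\lambda b}=I-t\lambda b$, $t\ge0$. Let $\cN$ be the set of limits of elements of $\cP$, locally uniformly on $\C$. Its elements are entire. They are the Nevanlinna matrices, or transfer matrices of canonical systems, of \cite{Potapov,deBranges}, although we shall not need this identification.

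\begin{theorem}\label{thm:group}
For every compact $\Sigma\subset\R$ with at least two points, $\cS=\overline\A$, and the following alternative holds.
\begin{enumerate}
\item If $\Sigma$ is clustered, then \eqref{eq:system} is small-time approximately controllable.
\item If $\Sigma$ is not clustered, then $\overline\A=\{M|_\Sigma:M\in\cN\}$. An element of $\overline\A$ whose inverse lies in $\overline\A$ is constant in $\lambda$, and the good Lie brackets are exactly the constant elements of $\mathfrak g$.
\end{enumerate}
In particular, \eqref{eq:system} is approximately controllable if and only if $\Sigma$ is clustered, and if and only if the drift is a good Lie bracket.
\end{theorem}

\begin{cor}\label{cor:examples}
\begin{enumerate}
\item[(a)] A clustered set has measure zero, and its compact subsets with at least two points are clustered.
\item[(b)] Suppose that for every $\e>0$ there are $\delta>0$ and a partition of $\Sigma$ into at least two nonempty parts, with diameters at most $\e\delta$ and mutual distances at least $\delta$. Then $\Sigma$ is clustered.
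\item[(c)] Let $\Sigma=\{0\}\cup\{s_n\}$, where $s_n$ decreases strictly to $0$. If $\Sigma$ is clustered, then $\liminf s_{n+1}/s_n=0$. The converse holds if $s_n-s_{n+1}$ is nonincreasing, and is false in general.
\end{enumerate}
\end{cor}

So the ensemble $\{0\}\cup\{1/n!\}$ is approximately controllable. The ensemble $\{0\}\cup\{2^{-n}\}$, the middle-thirds Cantor set and all intervals are not, and for them a free evolution can never be undone. On the other hand, consider the sums $\sum_{j\ge1}\eta_j2^{-j}$ with $\eta_j\in\{0,1\}$ and $\eta_j=0$ whenever $n^3<j\le n^3+n$ for some $n$. They form a set of Hausdorff dimension one, since the prescribed digits have density zero. Partitioning by the first $n^3$ digits shows that this set is clustered.

The closest work we know on the spectral side is by Hur \cite{Hur}, who approximates every canonical system by Schr\"odinger equations. This is akin to the inclusion $\cN|_\Sigma\subset\overline\A$, the easy part of Theorem~\ref{thm:group}. The new point is to decide what else appears when convergence is required only on a given set of real parameters.

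\subsection{Consequences for ensembles of Schr\"odinger equations}
For $d\ge1$ and $\lambda\in\Sigma$, consider
\begin{equation}\label{eq:schro}
i\partial_t\psi=\Big(-\frac12\Delta+(\lambda+u(t))\frac{|x|^2}2\Big)\psi,\qquad\psi(0,\lambda)=\psi_0\in L^2(\R^d,\C).
\end{equation}
Up to a phase, each $\psi(t,\lambda)$ stays in the orbit of $\psi_0$ under the metaplectic representation. The natural targets are therefore the families
\begin{equation}\label{eq:targets}
\psi_1(\lambda)(x)=e^{i\alpha(\lambda)|x|^2}\sigma(\lambda)^{d/2}\big(e^{i\theta(\lambda)(\Delta-|x|^2)/2}\psi_0\big)(\sigma(\lambda)x),
\end{equation}
where $\alpha,\theta,\sigma$ are continuous real functions on $\Sigma$ and $\sigma>0$.

\begin{defi}\label{def:states}
A family $\psi_1$ is approximately reachable if for every $\e>0$ there are $T$ and $u$ such that $\sup_{\lambda\in\Sigma}\min_{\vartheta\in\R}\|\psi(T,\lambda)-e^{i\vartheta}\psi_1(\lambda)\|_{L^2}<\e$. It is small-time approximately reachable if one can also require $T\le\e$.
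\end{defi}
We call $\psi_0$ a \emph{squeezed eigenstate} if $\psi_0(x)=e^{i\alpha|x|^2}\varphi(\sigma x)$, with $\alpha\in\R$, $\sigma>0$ and $\varphi$ an eigenfunction of $-\Delta+|x|^2$. The Gaussians $e^{-z|x|^2}$, $\re z>0$, are examples.

\begin{theorem}\label{thm:schro}
Let $\psi_0\ne0$. An approximately reachable family \eqref{eq:targets} is small-time approximately reachable. If $\psi_0$ is a squeezed eigenstate, all the families \eqref{eq:targets} are approximately reachable if and only if $|\Sigma|=0$. For any other $\psi_0$, they are all approximately reachable if and only if $\Sigma$ is clustered.
\end{theorem}
For a single value of $\lambda$, small-time reachability of states in this orbit was obtained in \cite{BPexamples,AKP}.

\subsection{Consequences for ensembles of Liouville equations}
For $1\le r<\infty$ and $\lambda\in\Sigma$, consider
\begin{equation}\label{eq:liouville}
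\partial_t\rho+p\cdot\nabla_x\rho-(\lambda+u(t))\,x\cdot\nabla_p\rho=0,\qquad\rho(0,\lambda)=\rho_0\in L^r(T^*\R^d).
\end{equation}
We view $v=(x,p)$ as a $d\times2$ matrix and take as targets the families $\rho_1(\lambda)(v)=\rho_0(vg(\lambda)^{-1})$, $g\in G$. Reachability is defined as in Definition~\ref{def:states}, with the $L^r$ norm and without phases. We call $\rho_0$ an \emph{equilibrium} if it is invariant under the flow of some positive definite Hamiltonian $\alpha|p|^2+\beta\,x\cdot p+\gamma|x|^2$. The Gibbs densities of these Hamiltonians are examples.

\begin{theorem}\label{thm:liouville}
Let $\rho_0\ne0$. An approximately reachable family $\rho_1$ of the above form is small-time approximately reachable. If $\rho_0$ is an equilibrium, all these families are approximately reachable if and only if $|\Sigma|=0$. For any other $\rho_0$, they are all approximately reachable if and only if $\Sigma$ is clustered.
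\end{theorem}

Section~\ref{sec:compatible} reduces the problem to scalar polynomials. Sections~\ref{sec:group}, \ref{sec:schro} and \ref{sec:liouville} contain the proofs of the three theorems, and Corollary~\ref{cor:examples} is proved at the end of Section~\ref{sec:group}.

\section{Reachable elements and stable polynomials}\label{sec:compatible}
We first check that the bracket computations of \cite{AKP} are uniform in $\lambda$. The last conjugation below is the amplification by squeezing that also appears in \cite{Arenz}.

\begin{prop}\label{prop:closure}
Both $\cS$ and $\overline\A$ equal the closure of $\cP|_\Sigma$ in $G$.
\end{prop}
\begin{proof}
The element $\exp(\tau(a-(\lambda+u)b))$ is reachable in time $\tau$. Taking $u=-v/\tau$ and $\tau\to0$ shows that $b$ is good. Next,
$$\Ad_{e^{vb}}\big(\tau(a-(\lambda-v^2)b)\big)=\tau(a-\lambda b)+\tau vc.$$
Taking $v=s/\tau$ and $\tau\to0$ shows that $c$ is good. Finally,
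$$\Ad_{e^{sc}}\big(\tau(a-\lambda b)\big)=\tau e^{-2s}a-\tau e^{2s}\lambda b.$$
Fix $t>0$ and let $\tau\to0$, first with $\tau e^{-2s}=t$ and then with $\tau e^{2s}=t$. We obtain $e^{ta}\in\cS$ and $e^{-t\lambda b}\in\cS$. By the Lie--Trotter formula $e^{tJ}\in\cS$ for $t\ge0$, and by periodicity for all $t$. The Iwasawa decomposition $e^{t_1J}e^{t_2c}e^{t_3b}$ now gives $SL_2\subset\cS$. Hence $\cP|_\Sigma\subset\cS\subset\overline\A$. Conversely, the Lie--Trotter formula shows that $\exp(\tau(a-ub)-\tau\lambda b)$ is a limit of elements of $\cP$.
\end{proof}

Let $\HH$ be the open upper half-plane and $\D$ the open unit disc, and write $f^*(z)=\overline{f(\bar z)}$. Let $\cE$ be the multiplicative semigroup of complex polynomials $E$ with $|E|\ge1$ on $\overline\HH$. By the maximum principle, it is equivalent to require that $E$ has no zero in $\HH$ and that $|E|\ge1$ on $\R$. If $E\in\cE$ is not constant, its linear factors show that:
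\begin{itemize}
\item $|E^*|<|E|$ on $\HH$;
\item $|E(x+iy)|$ increases with $y\ge0$;
\item $\arg E$ has negative derivative on $\R$.
\end{itemize}
For $E\in\cE$ and a polynomial $h$, any bound for $|h/E|$ on $\R$ extends to $\HH$. In particular,
\begin{equation}\label{eq:perturb}
E\in\cE,\quad|h|\le\tfrac12|E|\text{ on }\R\quad\Longrightarrow\quad\big(2(E+h)\big)^m\in\cE\quad\text{for all integers }m\ge1.
\end{equation}

To a matrix $M=\begin{pmatrix}A&B\\C&D\end{pmatrix}$ of determinant one we attach
$$E_M=\tfrac12\big(A+D+i(B-C)\big),\qquad F_M=\tfrac12\big(A-D-i(B+C)\big).$$
If $(x,p)=(1,-i)M$, then $x+ip=2E_M$ and $x-ip=2F_M$. Multiplying $M$ on the left by $e^{\theta J}$ multiplies both $E_M$ and $F_M$ by $e^{-i\theta}$. For real $M$,
\begin{equation}\label{eq:EF}
|E_M|^2-|F_M|^2=1,\qquad\tr M=2\re E_M,\qquad\|M\|=|E_M|+|F_M|\le2|E_M|.
\end{equation}
The next lemma is classical in substance. It is the polynomial case of Potapov's factorization \cite{Potapov}, combined with the spectral factorization used in filter synthesis. See \cite{Rossi} for a related construction in quantum signal processing.

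\begin{lemma}\label{lem:synthesis}
One has $\{E_M:M\in\cP\}=\cE$. For $M\in\cP$, the entries of $M$ are bounded by $2|E_M|$ on $\overline\HH$.
\end{lemma}
\begin{proof}
The form $|x+ip|^2-|x-ip|^2=-4\im(\bar xp)$ on complex rows is invariant under $SL_2$. Right multiplication by $e^{-tzb}$ increases it by $4t|x|^2\im z$. Starting from $(1,-i)$, we get $|E_M|^2-|F_M|^2\ge1$ on $\overline\HH$ for $M\in\cP$. So $E_M\in\cE$. The polynomials $E_M^*,F_M,F_M^*$ are bounded by $|E_M|$ on $\R$, hence on $\overline\HH$. This gives the bound on the entries.

For the converse we first prove a claim: if $A,B$ are real polynomials and $A+iB$ has degree $n$ and no zero in $\overline\HH$, then $(A,B)$ is the first row of an element of $\cP$ of degree at most $n$. This is clear for $n=0$. If $n\ge1$, right multiplication by a rotation lets us assume $\deg A<n$. Since $|A-iB|<|A+iB|$ on $\HH$, the real rational function $-B/A$ maps $\HH$ into $\HH$. It therefore has the form
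$$-B/A=t\lambda+s+\sum_j\frac{\beta_j}{y_j-\lambda},\qquad t\ge0,\quad\beta_j>0,\quad s,y_j\in\R.$$
Put $B_1=B+t\lambda A$. Then $\deg B_1\le\deg A$, the polynomials $A$ and $B_1$ have no common zero, and $\im(-B_1/A)\ge0$ on $\HH$. So $A+iB_1$ has degree less than $n$ and no zero in $\overline\HH$. Since $(A,B)=(A,B_1)e^{-t\lambda b}$, the claim follows by induction.

Now let $E\in\cE$ have degree $n$. The polynomial $EE^*-1$ is nonnegative on $\R$, so it equals $FF^*$ for a polynomial $F$. The equations $E_M=E$, $F_M=F$ define a real matrix polynomial $M$ of degree $n$ and determinant one. We show that $M\in\cP$. After left multiplication by $J$ if necessary, its first row $(A,B)$ has degree $n$. The polynomial $A+iB=E_M+F_M^*$ has no zero in $\overline\HH$, since $|F_M^*/E_M|<1$ there by the maximum principle. Let $M_0\in\cP$ be given by the claim. Then $M=e^{fa}M_0$ for a real polynomial $f$. The second rows of $M$ and $M_0$ differ by $f\cdot(A,B)$ and have degree at most $n$. So $f$ is constant, and $M\in\cP$.
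\end{proof}

\begin{lemma}\label{lem:normal}
If $E_n\in\cE$ and $|E_n(i)|\to\infty$, then $|E_n|\to\infty$ at every point of $\HH$. If $M_n\in\cP$ and $E_{M_n}(i)$ is bounded, then a subsequence of $(M_n)$ converges locally uniformly on $\C$.
\end{lemma}
\begin{proof}
For $E\in\cE$, the function $\log|E|$ is nonnegative and harmonic on $\HH$. Harnack's inequality gives the first statement. In the second case it shows that $(E_{M_n})$ is bounded on compact subsets of $\HH$. By monotonicity on vertical lines, it is bounded on compact subsets of $\overline\HH$. Lemma~\ref{lem:synthesis} and the symmetry $M_n(\bar z)=\overline{M_n(z)}$ allow us to apply Montel's theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:group}}\label{sec:group}
\subsection{A polynomial form of the clustering condition}
We call a real polynomial $P$ of degree $N\ge2$ \emph{admissible} if it has $N$ real zeros $x_1<\dots<x_N$ and all its critical values have modulus at least one. Such polynomials are familiar as half-discriminants of periodic operators; compare \cite{MO}.

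An admissible $P$ takes each value in $(-1,1)$ at $N$ real points, so $P^{-1}([-1,1])\subset\R$. It has no critical value in $\D$. Hence $P^{-1}(\D)$ is the disjoint union of the images of $N$ univalent inverse branches $\varphi_k:\D\to\C$, with $\varphi_k(0)=x_k$. Put $\mu_k=1/|P'(x_k)|$. By Koebe's one-quarter theorem and the Schwarz lemma,
\begin{equation}\label{eq:koebe}
|z-x_k|<\mu_k/4\quad\Longrightarrow\quad z\in\varphi_k(\D)\ \text{ and }\ |P(z)|\le4|z-x_k|/\mu_k.
\end{equation}
If $\|P\|_\Sigma<1$, then $\Sigma$ meets at least two of the intervals $\varphi_k((-1,1))$ if and only if $\|P\|_{\widehat\Sigma}\ge1$.

\begin{lemma}\label{lem:criterion}
The set $\Sigma$ is clustered if and only if for every $\e>0$ there is an admissible $P$ with
\begin{equation}\label{eq:criterion}
\|P\|_\Sigma\le\e,\qquad\|P\|_{\widehat\Sigma}\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Let $P$ satisfy \eqref{eq:criterion} with $\e<1/16$. The radii $r_k=\mu_k/4$ have the form required in Definition~\ref{def:clustered}, and the large intervals are disjoint by \eqref{eq:koebe}. Koebe's growth theorem gives $|\varphi_k(w)-x_k|\le\mu_k|w|/(1-|w|)^2\le16\e r_k$ for $|w|\le\e$. So Definition~\ref{def:clustered} holds with $16\e$ in place of $\e$.

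Conversely, take the data of Definition~\ref{def:clustered} with $\e<1/8$, and let $P=\frac2\kappa\prod_j(\lambda-x_j)$. Then $\mu_k=r_k/2$. Put $l=x_{k+1}-x_k$, so that $l\ge r_k+r_{k+1}$. The function $|P(\lambda)/((\lambda-x_k)(\lambda-x_{k+1}))|$ is log-concave on $[x_k,x_{k+1}]$. At the midpoint this gives
$$|P|\ge\frac l4\,|P'(x_k)P'(x_{k+1})|^{1/2}=\frac l{2\sqrt{r_kr_{k+1}}}\ge1.$$
So $P$ is admissible. By \eqref{eq:koebe} it satisfies \eqref{eq:criterion} with $8\e$ in place of $\e$.
\end{proof}

\begin{lemma}\label{lem:realpart}
Let $\Phi\in\cE$. Suppose that $|\re\Phi|\le\e<1$ on $\Sigma$ and that $\im\Phi$ takes both signs on $\Sigma$. Then $P=(\Phi+\Phi^*)/2$ is admissible and satisfies \eqref{eq:criterion}.
\end{lemma}
\begin{proof}
Since $\Phi$ is not constant, $|\Phi^*|\ne|\Phi|$ off $\R$, and the zeros of $P$ are real. On $\R$ we have $P=|\Phi|\cos(\arg\Phi)$ with $(\arg\Phi)'<0$. So the zeros are simple, and between two consecutive zeros there is a point where $|P|=|\Phi|\ge1$. Hence all critical values have modulus at least one. Between two points of $\Sigma$ where $\im\Phi$ has opposite signs, there is also a point where $\Phi$ is real, and $|P|\ge1$ there. This gives \eqref{eq:criterion} and $\deg P\ge2$.
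\end{proof}

\subsection{Proof of the second statement of Theorem \ref{thm:group}}
A sequence in $\cE$ that diverges on $\HH$ can absorb a small continuous perturbation of arbitrary shape. We use such a perturbation to make a power of its limit purely imaginary on $\Sigma$.

\begin{prop}\label{prop:escape}
Suppose that $E_n\in\cE$ converges uniformly on $\Sigma$ and that $|E_n(i)|\to\infty$. Then $\Sigma$ is clustered.
\end{prop}
\begin{proof}
Let $f$ be the limit, so that $|f|\ge1$. The functions $1/E_n$ lie in the unit ball of $H^\infty(\HH)$ and tend to zero on $\HH$, by Lemma~\ref{lem:normal}. The Poisson kernels span a dense subspace of $L^1(\R)$, so $1/E_n\to0$ weak-$*$ in $L^\infty(\R)$. Therefore $|\Sigma|=\lim\int_\Sigma f/E_n=0$, and $\Sigma$ is totally disconnected.

Partition $\Sigma$ into finitely many nonempty closed sets, at least two, on each of which $f$ varies by less than $1/8$. If $m$ is large, we can find $f_1$, constant on each of these sets, such that $\|f_1-f\|_\Sigma\le1/4$ and $f_1^m$ is purely imaginary, with imaginary part of both signs. Fix $m$ and $f_1$. Extend $f_1-f$ to $\chi\in C_0(\R)$ with $|\chi|\le1/4$.

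Let $0<\delta<1/8$. The functions $1/(\lambda-z)$, $z\notin\R$, span a dense subspace of $C_0(\R)$. Choose a finite sum $\phi=\sum_j\beta_j/(\lambda-z_j)$ with $z_j\notin\R$ and $|\phi-\chi|\le\delta$ on $\R$. Put $E_{n,j}=E_n$ if $z_j\in\HH$, and $E_{n,j}=E_n^*$ otherwise. Define the polynomials
$$h_n(\lambda)=\sum_j\frac{\beta_j}{\lambda-z_j}\left(1-\frac{E_{n,j}(\lambda)}{E_{n,j}(z_j)}\right).$$
Since $|E_{n,j}(z_j)|\to\infty$, we have $\sup_\R|h_n-\phi|/|E_n|\to0$. Hence $|h_n|\le|E_n|/2$ on $\R$ for large $n$, and $\Phi_n=(2(E_n+h_n))^m$ belongs to $\cE$ by \eqref{eq:perturb}.

On $\Sigma$, the sequence $E_n+h_n$ converges uniformly to $f+\phi$, which is within $\delta$ of $f_1$. Taking $\delta$ small and then $n$ large, we make $\Phi_n$ arbitrarily close to $(2f_1)^m$ on $\Sigma$. Lemmas~\ref{lem:realpart} and \ref{lem:criterion} conclude the proof.
\end{proof}

Suppose now that $\Sigma$ is not clustered. In particular, it is infinite. Let $g\in\overline\A$. By Proposition~\ref{prop:closure}, $g$ is the uniform limit on $\Sigma$ of some $M_n\in\cP$. Proposition~\ref{prop:escape}, applied to subsequences, shows that $E_{M_n}(i)$ is bounded. By Lemma~\ref{lem:normal}, $g=M|_\Sigma$ with $M\in\cN$. The inclusion $\cN|_\Sigma\subset\overline\A$ follows from Proposition~\ref{prop:closure}.

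If also $g^{-1}\in\overline\A$, the identity theorem gives $M^{-1}\in\cN$. The bounds of Lemma~\ref{lem:synthesis} pass to $\cN$, and $E_{M^{-1}}=E_M^*$. So $|E_M|\ge1$ on all of $\C$, and $E_M$ is constant by Liouville's theorem. The entries of $M$ are then bounded on $\C$, hence constant. Applying this to $g=e^{tX}$ shows that every good Lie bracket $X$ is constant. Constants are good by Proposition~\ref{prop:closure}. \qed

\subsection{Proof of the first statement of Theorem \ref{thm:group}}
We shall construct elements of $\cP$ that are close to $I$ on $\Sigma$ but not on $\widehat\Sigma$. The estimates must be independent of the number and the position of the clusters. This is what the next lemma provides.

\begin{lemma}\label{lem:lagrange}
Let $P$ be admissible, and let $\ell_k(\lambda)=P(\lambda)/(P'(x_k)(\lambda-x_k))$ be the Lagrange polynomials of its zeros. Then
\begin{equation}\label{eq:spacing}
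|x_j-x_k|\ge\tfrac1{11}|j-k|\,\mu_k\qquad\text{for all }j,k,
\end{equation}
and $\sum_k\ell_k^2\le432\,(1+P^2)$ on $\R$.
\end{lemma}
\begin{proof}
Let $K=P^{-1}([-1,1])\subset\R$ and $\Gamma=\log|P+\sqrt{P^2-1}|$, with the branch for which $\Gamma\ge0$. The function $\Gamma$ is continuous on $\C$, harmonic off $K$ and zero on $K$. Moreover $\Gamma(z)=N\log|z|+O(1)$ at infinity, and
\begin{equation}\label{eq:green}
|P|\le e^\Gamma\le2|P|+1.
\end{equation}
The Poisson formula on $\HH$ gives
$$\frac{\Gamma(x_k+iy)}y=\frac1\pi\int_\R\frac{\Gamma(t)\,dt}{(t-x_k)^2+y^2},$$
which decreases with $y>0$. Near $x_k$ we have $\Gamma=|\im\arcsin P|$, so the limit as $y\to0$ is $1/\mu_k$. Hence $|P(x_k+iy)|\le e^{y/\mu_k}$. With $y=s\mu_k$, this reads
$$s\prod_{l\ne k}\left(1+\frac{s^2\mu_k^2}{(x_l-x_k)^2}\right)^{1/2}\le e^s,\qquad s>0.$$
Fix $j\ne k$ and put $\sigma=|x_j-x_k|/\mu_k$. The choice $s=1$ gives $1/\sigma\le e$. For $s=\sigma$, at least $|j-k|$ factors of the product are at least $\sqrt2$. Thus
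$$2^{|j-k|/2}\le e^\sigma/\sigma\le e^{\sigma+1}\le e^{(1+e)\sigma}.$$
Since $2(1+e)/\log2<11$, this proves \eqref{eq:spacing}.

Let $\lambda\in\R$. Using \eqref{eq:koebe} when $|\lambda-x_k|<\mu_k/4$, and the definition of $\ell_k$ otherwise, we get $|\ell_k(\lambda)|\le4\max(1,|P(\lambda)|)$. We apply this bound to the nearest zero in $(-\infty,\lambda]$ and to the nearest zero in $(\lambda,\infty)$, when they exist. If $x_j$ is one of these and $x_k$ lies further out on the same side, then \eqref{eq:spacing} gives $|\ell_k(\lambda)|\le11|P(\lambda)|/|j-k|$. Therefore
$$\sum_k\ell_k^2\le32\max(1,P^2)+242\,\frac{\pi^2}6P^2\le432\,(1+P^2).\qedhere$$
\end{proof}

\begin{prop}\label{prop:return}
There is an absolute constant $C_0$ such that, for every admissible $P$, some nonconstant $M\in\cP$ satisfies
$$\|M(z)-I\|\le C_0|P(z)|\qquad\text{whenever }|P(z)|<1.$$
\end{prop}
\begin{proof}
Write $1+P^2=EE^*$, where $E$ has its zeros in the lower half-plane. Then $E\in\cE$ and $|E(x_k)|=1$. Fix $m=3000$. For each $k$, choose an $m$-th root $\omega_k$ of $i$ with $|\omega_k-E(x_k)^2|\le\pi/m$, and put
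$$h=\sum_k\big(\omega_k-E(x_k)^2\big)\ell_k^2,\qquad\Phi=\big(2(E^2+h)\big)^m.$$
By Lemma~\ref{lem:lagrange}, $|h|\le|E|^2/2$ on $\R$. So $\Phi\in\cE$ by \eqref{eq:perturb}, and
$$\Phi(x_k)=2^mi,\qquad(1+P^2)^m\le|\Phi|\le3^m(1+P^2)^m\quad\text{on }\R.$$

By Lemma~\ref{lem:synthesis} there is $M_1\in\cP$ with $E_{M_1}=\Phi$. By \eqref{eq:EF}, $M_1(x_k)$ has trace zero, so its square is $-I$. Thus $M=M_1^4$ equals $I$ at every $x_k$. It is not constant. Otherwise $M_1^{-1}=M_1^3$ would belong to $\cP$, so that both $\Phi$ and $\Phi^*$ would belong to $\cE$, which is impossible for a nonconstant polynomial.

Again by \eqref{eq:EF}, $M$ has degree at most $8mN$, and $\|M\|\le C_1:=(2\cdot6^m)^4$ on $K$. We now use the Bernstein--Walsh argument. The function $\log\|M\|-8m\Gamma$ is subharmonic off $K$ and bounded above at infinity, so it is at most $\log C_1$ everywhere. By \eqref{eq:green}, $\|M\|\le3^{8m}C_1$ on $P^{-1}(\D)$. The Schwarz lemma for $M\circ\varphi_k-I$ gives the result, with $C_0=3^{8m}C_1+1$.
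\end{proof}

Assume now that $\Sigma$ is clustered. A translation of $\lambda$ only shifts $u$ and preserves $\cP$, so we may suppose that $0\in\Sigma$.

\medskip\noindent\emph{Step 1: nontrivial returns to the identity.}
Take an admissible $P$ satisfying \eqref{eq:criterion} with $C_0\e<1$, and take $M$ from Proposition~\ref{prop:return}. Then $\|M-I\|\le C_0\e$ on all the intervals $\varphi_k([-\e,\e])$. They cover $\Sigma$, and two of them, with indices $j<k$, meet $\Sigma$. The polynomial $E_M$ is nonconstant and equals $1$ at $x_j$ and $x_k$. Its argument is strictly monotone, so it takes a real value at most $-1$ at some $y\in(x_j,x_k)$. There $\tr M(y)\le-2$, whence $\|M(y)-I\|\ge2$. So $y$ lies between the two intervals, and $y\in\widehat\Sigma$.

Letting $\e\to0$ and multiplying on the right by $M(0)^{-1}$, we obtain $M_n\in\cP$ with
$$M_n(0)=I,\qquad\|M_n-I\|_\Sigma\to0,\qquad\|M_n-I\|_{\widehat\Sigma}\ge1.$$

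\noindent\emph{Step 2: a nonconstant good Lie bracket.}
Let $\mathcal K=\{QJ:Q=Q^T\ge0,\ \tr Q=1\}$. This is a compact convex subset of the unit ball of $\sll_2$, and it does not contain $0$. Every $SL_2$-conjugate of $-b$ is a positive multiple of an element of $\mathcal K$, because $-b=\operatorname{diag}(1,0)J$ and $gQJg^{-1}=gQg^TJ$. Moving the constant factors of $M_n$ to the right, we can write
$$M_n=\prod_je^{t_{n,j}\lambda X_{n,j}},\qquad t_{n,j}\ge0,\quad X_{n,j}\in\mathcal K.$$
Let $L_n=\sum_jt_{n,j}$ and $R=\max_\Sigma|\lambda|$. Then $1\le\|M_n-I\|_{\widehat\Sigma}\le e^{RL_n}-1$, so $L_n\ge(\log2)/R$.

Fix $0<\delta<(\log2)/R$. Split the product as $M_n=U_nV_n$, where $U_n,V_n\in\cP$ and the times in $U_n$ add up to $\delta$. Then $\|U_n(z)\|\le e^{\delta|z|}$ and
$$U_n=I+\delta\lambda Y_n+O(\delta^2),\qquad Y_n\in\mathcal K,$$
uniformly in $n$ and $\lambda\in\Sigma$. Along a subsequence, $U_n\to U_\delta$ uniformly on $\Sigma$ and $Y_n\to Y_\delta\in\mathcal K$. Then $V_n\to U_\delta^{-1}$ on $\Sigma$. Hence both elements $U_\delta^{\pm1}=I\pm\delta\lambda Y_\delta+O(\delta^2)$ belong to $\cS$.

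Let $\delta\to0$ along a sequence for which $Y_\delta\to Y\in\mathcal K$. For each $t>0$ we get $U_\delta^{\pm\lfloor t/\delta\rfloor}\to e^{\pm t\lambda Y}$ in $G$. So $\lambda Y$ is a good Lie bracket, with $Y\ne0$.

\medskip\noindent\emph{Step 3: conclusion.}
The closed Lie algebra of good brackets contains $\sll_2$ and $\lambda Y$. Since $\sll_2$ is simple, it contains $\lambda\sll_2$, and then $\lambda^k\sll_2$ for all $k$. By Weierstrass' theorem it equals $\mathfrak g$. A continuous map from a compact subset of $\R$ to the circle has a continuous argument. So every $g\in G$ can be written $e^{t_1J}e^{t_2c}e^{t_3b}$ with $t_1,t_2,t_3\in C(\Sigma,\R)$, and $\cS=G$. \qed

\subsection{Proof of Corollary \ref{cor:examples}}
\noindent(a) If the $k$-th small interval meets $\Sigma$, then $(1-\e)r_k\le\operatorname{diam}\Sigma$, because $\Sigma$ also has a point outside the $k$-th large interval. For $\e\le1/2$, the corresponding large intervals are therefore disjoint subsets of a fixed bounded interval. So the small intervals that meet $\Sigma$ have total length $O(\e)$. This gives $|\Sigma|=0$. It also shows that two given points of $\Sigma$ lie in different small intervals when $\e$ is small, which proves the second assertion.

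\medskip\noindent(b) The existence of an admissible $P$ satisfying \eqref{eq:criterion} is invariant under dilations, so we may take $\delta=1$. Let $X$ be a set containing one point of each part, and let $S(\lambda)=(\sin(4\lambda)/(4\lambda))^2$. The points of the finite set $X$ are at distance at least one from each other. Hence
$$\sum_{y\in X\setminus\{x\}}S(x-y)\le\tfrac12\quad(x\in X),\qquad\sum_{y\in X}S(\lambda-y)\le3\quad(\lambda\in\R).$$
Choose $\omega_x$ with $\omega_x^{80}=\pm i$, both signs occurring, and $|\omega_x-e^{-8ix}|\le\pi/80$. By diagonal dominance, there is a function $h=\sum_y\beta_yS(\cdot-y)$ with $h(x)=\omega_x-e^{-8ix}$ on $X$ and $|\beta_y|\le\pi/40$. Then $|h|<1/4$ on $\R$.

The function $\Phi=(2(e^{-8i\lambda}+h))^{80}$ has exponential type at most $640$ and is bounded by $3^{80}$ on $\R$. By Bernstein's inequality, $\Phi'$ is bounded on $\R$ by an absolute constant. So $\Phi=\pm2^{80}i+O(\e)$ on each part.

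It remains to approximate $\Phi$ by elements of $\cE$. Put
$$E_n=\Big(1-\frac{4i\lambda}n\Big)^n\in\cE,\qquad h_n=\sum_{y\in X}\beta_y\left(\frac{E_n^*(\lambda)E_n(y)-E_n(\lambda)E_n^*(y)}{8i(\lambda-y)}\right)^2.$$
The $h_n$ are polynomials, and $E_n^2\to e^{-8i\lambda}$, $h_n\to h$ locally uniformly. As $\lambda\to\pm\infty$, we have $|h_n|/|E_n|^2=O(\lambda^{-2})$ uniformly in $n$. Hence $|h_n|\le|E_n|^2/2$ on $\R$ for large $n$. By \eqref{eq:perturb}, the polynomials $(2(E_n^2+h_n))^{80}$ belong to $\cE$, and they converge to $\Phi$ on $\Sigma$. Lemmas~\ref{lem:realpart} and \ref{lem:criterion} apply.

\medskip\noindent(c) Let $0$ lie in the $k$-th small interval. Each $s_n$ satisfies either $s_n\le2\e r_k$ or $s_n\ge(1-\e)r_k$, and both cases occur. So $s_{n+1}/s_n\le2\e/(1-\e)$ for some $n$, which proves necessity. If the gaps are nonincreasing, the converse follows from (b), with the parts $\{s_1\},\dots,\{s_n\}$ and $\Sigma\cap[0,s_{n+1}]$, and $\delta=s_n-s_{n+1}$.

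For a counterexample, let $\Sigma$ consist of $0$ and the blocks $\{(1+l/n)/n!:0\le l\le n\}$, $n\ge3$. The ratio of consecutive points across two blocks is $2/(n+1)$, which tends to $0$. Suppose that $\Sigma$ is clustered. By the proof of Lemma~\ref{lem:criterion}, Definition~\ref{def:clustered} holds with $\e=1/12$, the zeros of an admissible polynomial, and $r_k=\mu_k/4$. The jump found above must occur between two blocks, so that for some $n$
$$2/(n+1)!\le2\e r_k,\qquad1/n!\ge(1-\e)r_k.$$
If two points of the $n$-th block shared a small interval, then by their equal spacing the whole block would lie in it, and so would $0$. This contradicts the second inequality. Hence the point $2/n!$ lies in a small interval of index $j\ge k+n+1$. From $x_j-x_k\le2/n!+\e(r_j+r_k)$ and $r_j+r_k\le x_j-x_k$, we get $x_j-x_k\le4/n!$. But \eqref{eq:spacing} gives $x_j-x_k\ge4(n+1)r_k/11\ge4/(11\e\,n!)>4/n!$, a contradiction. \qed

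\section{Proof of Theorem \ref{thm:schro}}\label{sec:schro}
\subsection{Ensembles on an orbit of $SL_2$}
Let $SL_2$ act on the right, continuously and by isometries, on a metric space $(\mathcal Y,\mathsf d)$. Let $y_0\in\mathcal Y$ satisfy
\begin{equation}\label{eq:proper}
\liminf_{g\to\infty\text{ in }SL_2}\mathsf d(y_0g,y_0)>0.
\end{equation}
Its stabilizer $H$ is compact, so it is either finite or conjugate to $SO_2$. For $g\in G$, Proposition~\ref{prop:closure} shows that the following are equivalent: $y_0g$ is a uniform limit on $\Sigma$ of families $y_0q(T,\cdot)$; it is such a limit with $T\to0$; it is a uniform limit of families $y_0M$ with $M\in\cP$. We then say that $y_0g$ is approximately reachable.

\begin{prop}\label{prop:orbit}
If $H$ is finite, all the families $y_0g$, $g\in G$, are approximately reachable if and only if $\Sigma$ is clustered. If $H$ is infinite, they are all approximately reachable if and only if $|\Sigma|=0$.
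\end{prop}

We use two classical results. The first is the Rudin--Carleson theorem \cite{Rudin}: a continuous function on a closed null subset of the unit circle has a continuous extension to $\overline\D$, holomorphic in $\D$, with the same supremum norm. The second concerns the Schur algorithm. For $\gamma\in\D$, let $T_\gamma(\zeta)=(\zeta+\gamma)/(1+\bar\gamma\zeta)$.

\begin{lemma}\label{lem:schur}
Let $f$ be a polynomial with $\max_{\overline\D}|f|<1$. There are $\gamma_n\in\D$ such that the functions $f_n(w)=T_{\gamma_0}(wT_{\gamma_1}(\cdots wT_{\gamma_n}(0)))$ converge to $f$ uniformly on $\overline\D$.
\end{lemma}
\begin{proof}
Take the Schur parameters of $f$, so that $f_n\to f$ on $\D$. By Geronimus' theorem, they are the Verblunsky coefficients of the measure on the circle with density $(1-|f|^2)/|1-wf|^2$. Baxter's theorem states that these coefficients are absolutely summable when the density is strictly positive and has an absolutely convergent Fourier series. See \cite[Chapters 1, 3 and 5]{Simon} for these facts. Our density is smooth and positive, so $\sum|\gamma_n|<\infty$. For $|w|\le1$, the Schwarz--Pick lemma bounds the hyperbolic distance from $f_{n-1}(w)$ to $f_n(w)$ by that from $0$ to $\gamma_n$. Hence the convergence is uniform on $\overline\D$.
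\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:orbit}]
Since $\cP$ contains $SL_2$, we may move $y_0$ within its orbit and assume $H\subset SO_2$. By \eqref{eq:proper}, $y_0M_n\to y_0g$ uniformly on $\Sigma$ if and only if the distance from $M_n(\lambda)g(\lambda)^{-1}$ to $H$ tends to zero uniformly on $\Sigma$.

\emph{Finite stabilizer.} Let $H$ have order $\nu$. If $\Sigma$ is clustered, Theorem~\ref{thm:group} applies. Suppose that it is not, and that $y_0M_n\to y_0g$ uniformly, with $M_n\in\cP$. Left multiplication by $H$ does not change $E_M^\nu$. So the polynomials $E_{M_n}^\nu\in\cE$ converge uniformly on $\Sigma$ to $E_g^\nu$. By Proposition~\ref{prop:escape} and Lemma~\ref{lem:normal}, a subsequence of $(M_n)$ converges to some $M\in\cN$. Then $g^Tg=M^TM$ on $\Sigma$, so $g^Tg$ is Lipschitz on $\Sigma$. This fails for $g=\exp(|\lambda-\lambda_0|^{1/2}b)$, where $\lambda_0$ is an accumulation point of $\Sigma$.

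\emph{Circle stabilizer.} Let $H=SO_2$. The map $\zeta(g)=F_g/E_g$ identifies $SO_2\backslash SL_2$ with $\D$, and it has a continuous section. Under this identification $\zeta(I)=0$, the group $SL_2$ acts by all the automorphisms of $\D$, and $e^{\theta J}$ acts by multiplication by $e^{2i\theta}$. We must decide when $\zeta(\cP)$ is dense in $C(\Sigma,\D)$.

The functions $\zeta(M)$, $M\in\cP$, lie in the unit ball of $H^\infty(\HH)$. By weak-$*$ compactness, any uniform limit on $\Sigma$ agrees almost everywhere on $\Sigma$ with a function of $H^\infty(\HH)$. If $|\Sigma|>0$, choose $\lambda_0$ dividing $\Sigma$ into two sets of positive measure. A nonzero $H^\infty$ function cannot vanish on a boundary set of positive measure. So the target $\delta\max(\lambda-\lambda_0,0)$, with $\delta>0$ small, is not such a limit.

Suppose that $|\Sigma|=0$. Choose $t>0$ such that $w=e^{2it\lambda}$ is injective on $\widehat\Sigma$. By the Rudin--Carleson theorem, it is enough to approximate the targets $f(e^{2it\lambda})$, with $f$ as in Lemma~\ref{lem:schur}. If $g_j\in SL_2$ acts as $T_{\gamma_j}$, then
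$$f_n(e^{2it\lambda})=\zeta\big(g_ne^{t\lambda J}g_{n-1}\cdots e^{t\lambda J}g_0\big).$$
The matrix $a$ is conjugate to $-b$ in $SL_2$, so $e^{t\lambda J}\in\cS$ by the Lie--Trotter formula. The product above therefore belongs to $\cS$, and Lemma~\ref{lem:schur} completes the proof.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{thm:schro}}
Let $\mathcal Y$ be $L^2(\R^d,\C)$ modulo phases, with the quotient distance. The metaplectic representation (see \cite[Chapter 4]{Folland} or \cite[Section 4]{AKP}) gives a continuous isometric right action of $SL_2$ on $\mathcal Y$. The elements $e^{\theta J}$, $e^{sc}$ and $e^{vb}$ act respectively as
$$\psi\mapsto e^{i\theta(\Delta-|x|^2)/2}\psi,\qquad\psi\mapsto e^{-sd/2}\psi(e^{-s}\,\cdot),\qquad\psi\mapsto e^{iv|x|^2/2}\psi.$$
If $y_0$ is the class of $\psi_0$, the class of the solution of \eqref{eq:schro} is $y_0q(t,\lambda)$. By the Iwasawa decomposition in $G$, the families \eqref{eq:targets} represent exactly the $y_0g$, $g\in G$.

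To check \eqref{eq:proper}, write $g=k_1e^{sc}k_2$ with $k_1,k_2\in SO_2$, so that $g\to\infty$ means $|s|\to\infty$. The dilations tend weakly to zero, uniformly on compact sets of vectors, and the $SO_2$-orbit of $y_0$ is compact. Hence $\mathsf d(y_0g,y_0)\to\sqrt2\,\|\psi_0\|_{L^2}>0$.

Finally, a nonzero class is fixed by $SO_2$ if and only if it consists of eigenfunctions of $-\Delta+|x|^2$. So $H$ is infinite if and only if $\psi_0$ is a squeezed eigenstate. Theorem~\ref{thm:schro} follows from Proposition~\ref{prop:orbit} and the equivalences stated before it. \qed

\section{Proof of Theorem \ref{thm:liouville}}\label{sec:liouville}
We apply Proposition~\ref{prop:orbit} to $\mathcal Y=L^r(T^*\R^d)$, with the right action $(\rho g)(v)=\rho(vg^{-1})$. This action is isometric, and it is continuous because $r<\infty$. The solution of \eqref{eq:liouville} is $\rho_0q(t,\lambda)$.

If $\mathcal B$ is a ball centred at the origin, the decomposition $g=k_1e^{sc}k_2$ shows that the volume of $\mathcal B\cap\mathcal Bg$ tends to zero as $g\to\infty$. Approximating $\rho_0$ by bounded functions with compact support, we get $\|\rho_0g-\rho_0\|_{L^r}\to2^{1/r}\|\rho_0\|_{L^r}>0$. This is \eqref{eq:proper}.

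The conjugates of $SO_2$ are exactly the flows of the positive definite Hamiltonians $\alpha|p|^2+\beta\,x\cdot p+\gamma|x|^2$. So $H$ is infinite if and only if $\rho_0$ is an equilibrium, and Theorem~\ref{thm:liouville} follows. \qed

\end{document}
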